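\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Counting the Nonnegative Solutions to an M-Tensor Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor equation with a strong M-tensor may have several nonnegative solutions, and it is known that one of them is the largest. We ask how many there can be. For order $m\ge3$ and dimension $n$, we show that the maximum is $2$ if $n=2$ and is exactly $(m-1)^{n-1}$ if $n\ge3$. The latter number is the bound given by B\'ezout's theorem, so from dimension three on the sign structure of an M-tensor does not reduce the count at all. The maximum is attained with all solutions positive and nondegenerate, by tensors arbitrarily close to the identity tensor. We also show that if the right side has at most one negative element, then the maximum is $2^{n-1}$ for every order $m\ge3$.
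\end{abstract}

{\bf Keywords} M-tensor equation, number of nonnegative solutions, B\'ezout bound.

\section{Introduction}

The subject of this paper is the tensor equation
\begin{equation}\label{eq}
{\cal M}x^{m-1}=b .
\end{equation}
Here $b\in\R^n$, ${\cal M}=(m_{i_1\ldots i_m})$ is a real tensor of order $m\ge3$ and dimension $n$, and
\[
({\cal M}x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n m_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad i=1,\ldots,n.
\]
A Z-tensor is a tensor whose off-diagonal elements are nonpositive. It is a strong M-tensor if it equals $s{\cal I}-{\cal B}$, where ${\cal I}$ is the identity tensor, ${\cal B}\ge0$, and $s$ exceeds the spectral radius of ${\cal B}$. In that case we refer to (\ref{eq}) as a strong M-tensor equation. Inequalities between vectors are understood elementwise. A solution of a square system is called nondegenerate if the Jacobian is nonsingular there.

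A linear system with a nonsingular M-matrix has one solution. The following examples show that tensors behave differently.

\medskip\noindent
{\bf Example 1.1.} The strong M-tensor equation
\[
x_1^{m-1}=1,\qquad x_i^{m-1}-x_1^{m-2}x_i=0,\quad i=2,\ldots,n,
\]
has a nonnegative right side. It has $2^{n-1}$ nonnegative solutions, given by $x_1=1$ and $x_i\in\{0,1\}$.

\medskip\noindent
{\bf Example 1.2.} If $b$ has negative elements, then the solutions can all be positive. The strong M-tensor equation
\[
x_1^{m-1}=1,\qquad x_i^{m-1}-(2^{m-1}-1)x_1^{m-2}x_i=2-2^{m-1},\quad i=2,\ldots,n,
\]
is solved by $x_1=1$ and $x_i\in\{1,2\}$.

\medskip
No triangular example can do better. When the other variables are fixed and nonnegative, the $i$th equation has at most two nonnegative roots $x_i$, by Descartes' rule of signs. One may therefore expect the sign structure to keep the number of nonnegative solutions bounded as the order grows. We will see that this is true for $n=2$ and false for every $n\ge3$.

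Let us recall what is known about the nonnegative solutions of a strong M-tensor equation. Ding and Wei \cite{DW} proved that there is a unique positive solution if $b>0$. Gowda, Luo, Qi and Xiu \cite{GLQX} proved that a nonnegative solution exists if $b\ge0$, and gave an example with two of them; see also Bai, He, Ling and Zhou \cite{BHLZ}. Li, Guan and Wang \cite{LGW} allowed $b$ to have arbitrary signs. They showed that there is a largest nonnegative solution whenever there is one at all. They also presented two equations with two positive solutions each, one of which is due to C.~Ling. For $b\ge0$, Li, Guan and Xu \cite{LGX} related the zero elements of a solution to the reducibility of the tensor. Guo \cite{Guo} gave methods for computing the extremal solutions. He pointed out that the number of solutions can be very large, by an example of order four with $b\ge0$ and $2^{n/2}$ nonnegative solutions. This is the largest count that we know of in the literature.

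Counting problems of this kind are familiar in other settings. Cartwright and Sturmfels \cite{CS} counted the complex eigenvectors of a tensor. Bihan and Spaenlehauer \cite{BS} constructed sparse polynomial systems all of whose solutions in the complex torus are positive, and related work can be found in \cite{BSS}. In those constructions the signs of the coefficients are chosen to suit the purpose. In (\ref{eq}) they are prescribed, and each row has only one nonconstant monomial with a positive coefficient.

Motivated by the examples in \cite{LGW}, we let $N(m,n)$ be the largest number of nonnegative solutions that a strong M-tensor equation of order $m$ and dimension $n$ can have. Clearly $N(m,1)=1$. Our main result, Theorem \ref{th:main}, is that
\[
N(m,2)=2,\qquad N(m,n)=(m-1)^{n-1}\quad\mbox{for all } n\ge3 .
\]
The upper bound $(m-1)^{n-1}$ follows quickly from B\'ezout's theorem, and the work lies in attaining it. In an equation that attains it, every complex solution is a nonnegative vector multiplied by a root of unity. We obtain such equations by a small perturbation of a system with a common factor. The perturbation of reducible equations is a classical device in real algebraic geometry, going back to Harnack and Hilbert. The difficulty here is to remain within the class of strong M-tensors. The perturbation produces all solutions but one, and the last one is the largest solution of \cite{LGW}.

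Section 2 contains the upper bounds, including the sharp bound $2^{n-1}$ for right sides with at most one negative element. In Section 3, we develop the perturbation method and apply it in dimension three. In Section 4, we treat dimension four and then all dimensions. Section 5 contains some closing remarks.

\section{Upper Bounds for the Number of Nonnegative Solutions}

From now on we write
\[
d=m-1\ge2,\qquad T(x)={\cal M}x^{d}.
\]
If ${\cal M}$ is a Z-tensor, then
\begin{equation}\label{Z}
0\le x\le y,\quad x_i=y_i\quad\Longrightarrow\quad T_i(x)\ge T_i(y).
\end{equation}
We use two known results on M-tensors.

\begin{theorem}[Ding, Qi and Wei \cite{DQW}]\label{th:DQW}
A Z-tensor is a strong M-tensor if and only if $T(v)>0$ for some $v>0$.
\end{theorem}

It follows that a strong M-tensor has positive diagonal elements and that its principal subtensors are strong M-tensors. It also remains a strong M-tensor when a row $T_i$ is replaced by $x_i^d$.

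\begin{theorem}[{Li, Guan and Wang \cite[Theorem 2.4]{LGW}}]\label{th:LGW}
Let ${\cal M}$ be a strong M-tensor. If the set $\{x\ge0\mid T(x)\le b\}$ is not empty, then it has a largest element, and this element solves (\ref{eq}).
\end{theorem}

The first part of the next lemma is also known \cite{LGW,LGX}. We include its short proof.

\begin{lemma}\label{lm:finite}
Let ${\cal M}$ be a strong M-tensor.
\begin{itemize}
\item[(i)] If $x\ge0$ and $T(x)\le0$, then $x=0$.
\item[(ii)] For every $b$, equation (\ref{eq}) has finitely many complex solutions. Counted with multiplicity, their number is $d^n$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $v$ from Theorem \ref{th:DQW}. If $x\ne0$, then $t=\max_i x_i/v_i$ is positive. At a maximizing index, (\ref{Z}) gives $T_i(x)\ge T_i(tv)>0$, a contradiction.

(ii) If $T(z)=0$ for a complex vector $z$, then the triangle inequality gives $T(|z|)\le0$, and so $z=0$. Hence the projective variety $T(z)=bz_0^d$ does not meet the hyperplane $z_0=0$. A projective variety of positive dimension meets every hyperplane, so this one is finite. The count is then B\'ezout's theorem.
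\end{proof}

\begin{theorem}\label{th:upper}
A strong M-tensor equation has at most $d^{n-1}$ nonnegative solutions. If $n\ge2$ and it has exactly $d^{n-1}$, then they are all nondegenerate, and every complex solution is one of them multiplied by a $d$th root of unity.
\end{theorem}
\begin{proof}
If $b=0$, then the only nonnegative solution is $0$. Let $b\ne0$, so that $0$ is not a solution. The vectors $\omega x$, where $x$ is a nonnegative solution and $\omega^d=1$, are then distinct complex solutions. The bound follows from Lemma \ref{lm:finite}(ii). In the case of equality there are no other complex solutions, and each has multiplicity one, which means that it is nondegenerate.
\end{proof}

We next show that a smaller bound holds when $b$ has at most one negative element. We begin with a comparison lemma, proved by the scaling argument that is usual in Perron--Frobenius theory.

\begin{lemma}\label{lm:compare}
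Let ${\cal M}$ be a strong M-tensor, $n\ge2$, and $x,y\ge0$. Suppose that $y_n\le x_n$ and that
\[
x_i>0,\qquad T_i(y)\le T_i(x)=b_i,\qquad b_i\ge0\qquad\mbox{for all } i<n.
\]
Then $y\le x$.
\end{lemma}
\begin{proof}
Suppose that $t=\max_{i<n}y_i/x_i>1$, and let $J$ be the set of indices $i<n$ at which the maximum is attained. Then $y\le tx$, and $y_j<tx_j$ whenever $j\notin J$ and $x_j>0$. For $i\in J$, (\ref{Z}) gives
\[
b_i\ge T_i(y)\ge T_i(tx)=t^db_i\ge b_i.
\]
Hence $b_i=0$, and every off-diagonal monomial occurring in $T_i$ has the same value at $y$ as at $tx$. If such a monomial contains a variable with index outside $J$, it must therefore vanish at $x$.

Let $\tilde x$ be obtained from $x$ by setting the elements outside $J$ to zero. We have shown that $T_i(\tilde x)=T_i(x)=0$ for $i\in J$. For $i\notin J$ we have $T_i(\tilde x)\le0$, because $\tilde x_i=0$. Since $\tilde x\ne0$, this contradicts Lemma \ref{lm:finite}(i).
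\end{proof}

\begin{theorem}\label{th:one}
If $b$ has at most one negative element, then a strong M-tensor equation has at most $2^{n-1}$ nonnegative solutions. For every $m\ge3$ and every $n$, this bound is attained with $b\ge0$.
\end{theorem}
\begin{proof}
Example 1.1 attains the bound. If $n=1$ or $b\le0$, there is at most one nonnegative solution. In the remaining case we number the variables so that $b_1>0$ and $b_i\ge0$ for $i<n$. Every nonnegative solution has $x_1>0$. So there are at most $2^{n-2}$ possibilities for the set $I=\{i<n\mid x_i>0\}$, and it suffices to show that each belongs to at most two solutions. By passing to the principal subtensor on $I\cup\{n\}$, we may assume that $I=\{1,\ldots,n-1\}$.

For $t\ge0$, define
\[
{\cal S}_t=\{x\ge0\mid x_n^d\le t,\ \ T_i(x)\le b_i\mbox{ for } i<n\}.
\]
This set contains $0$. We apply Theorem \ref{th:LGW} with the last equation replaced by $x_n^d=t$. It shows that ${\cal S}_t$ has a largest element $X(t)$, which satisfies $X_n(t)^d=t$ and $T_i(X(t))=b_i$ for $i<n$. Put $\psi(t)=T_n(X(t))$. By Lemma \ref{lm:compare}, every solution $x$ under consideration equals $X(x_n^d)$, so it corresponds to a root of $\psi(t)=b_n$. Conversely, distinct roots give distinct solutions of (\ref{eq}). Hence there are finitely many roots.

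A convex function that takes the same value at three points is constant between them. So it remains to show that $\psi$ is convex. Let $y^{[r]}$ denote the elementwise power of $y$. Since geometric means are concave, each function $y\mapsto T_i(y^{[1/d]})$ is convex on $\R^n_+$. Given $t_0,t_1\ge0$ and $\theta\in[0,1]$, put
\[
t=(1-\theta)t_0+\theta t_1,\qquad z=\big((1-\theta)X(t_0)^{[d]}+\theta X(t_1)^{[d]}\big)^{[1/d]}.
\]
Then $z\in{\cal S}_t$ and $z_n=X_n(t)$. Thus $z\le X(t)$, and (\ref{Z}) gives
\[
\psi(t)\le T_n(z)\le(1-\theta)\psi(t_0)+\theta\psi(t_1).\qedhere
\]
\end{proof}

If $n=2$ and both elements of $b$ are negative, then there is no nonnegative solution, by Lemma \ref{lm:finite}(i). Therefore Theorem \ref{th:one} yields
\begin{equation}\label{n2}
N(m,2)=2 .
\end{equation}

\section{A Perturbation Method for Constructing Equations with Many Positive Solutions}

It is convenient to fix one variable at $1$ and to work with inhomogeneous polynomials in the other $k=n-1$ variables. All polynomials below have real coefficients. We denote by $[f]_j$ the homogeneous part of degree $j$ of $f$.

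We call polynomials $f_1,\ldots,f_k$ of degree at most $d$ in $x_1,\ldots,x_k$ an {\em admissible system} if the following conditions hold for each $i$.
\begin{itemize}
\item[(a)] Every nonconstant monomial other than $x_i^d$ has a nonpositive coefficient in $f_i$.
\item[(b)] $[f_i]_d(0,\ldots,0,x_i,\ldots,x_k)=c_ix_i^d$ for some $c_i>0$.
\end{itemize}
An admissible system with $d^k$ positive zeros is called {\em full}. With an admissible system we associate the tensor equation
\begin{equation}\label{assoc}
x_0^d=1,\qquad \sum_{j=1}^d x_0^{d-j}[f_i]_j(x)=-f_i(0),\quad i=1,\ldots,k,
\end{equation}
of order $d+1$ and dimension $k+1$. Its nonnegative solutions are the vectors $(1,x)$, where $x$ is a nonnegative zero of the system.

\begin{lemma}\label{lm:assoc}
Equation (\ref{assoc}) is a strong M-tensor equation. By positive scalings of its variables and rows, its tensor can be brought to the form ${\cal I}-{\cal B}$ with ${\cal B}\ge0$ arbitrarily small.
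\end{lemma}
\begin{proof}
For $i\ge1$, the left side of row $i$ is $c_ix_i^d$ minus a nonnegative combination of monomials, each of which contains a variable $x_j$ with $0\le j<i$. Let $0<\ep<1$ and
\[
v_i=\ep^{(d+1)^{k-i}},\qquad i=0,\ldots,k.
\]
At $v$, each of these monomials is at most $v_i^{d+1}\le\ep v_i^d$. So all left sides are positive at $v$ when $\ep$ is small, and Theorem \ref{th:DQW} applies. If we substitute $x_i=v_iy_i$ and divide row $i$ by $c_iv_i^d$, where $c_0=1$, then the diagonal elements become $1$ and the others become $O(\ep)$.
\end{proof}

Our task is thus to find full systems. We perturb a system whose members have a common factor $G$ of degree
\[
e=d-1.
\]

\begin{lemma}\label{lm:perturb}
Let $k\ge2$. Let $G$ be a polynomial of degree $e$ in which every monomial of degree $1,\ldots,e$ has a positive coefficient. Let $A_1,\ldots,A_k$ have degree at most $d$, and let $A_i$ satisfy (b) for $i=1,\ldots,k-1$. Suppose that
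\begin{equation}\label{limit}
G=0,\qquad A_{i+1}-x_iA_1=0,\quad i=1,\ldots,k-1,
\end{equation}
has at least $d^k-1$ nondegenerate positive solutions. Then there is a full system in $k$ variables.
\end{lemma}
\begin{proof}
Adding a large positive multiple of $x_kG$ to $A_k$ changes neither the solutions of (\ref{limit}) nor their nondegeneracy. So we may assume that $A_k$ satisfies (b) too. For $\mu,\eta>0$, define
\begin{equation}\label{fi}
f_i=\eta(\mu A_1+A_2+\cdots+A_i)-(\mu+x_1+\cdots+x_{i-1})G,\qquad i=1,\ldots,k.
\end{equation}
In particular, $f_1=\mu(\eta A_1-G)$.

We first check admissibility. If $j<i$, then $[A_j]_d$ vanishes for $x_1=\cdots=x_{i-1}=0$. Hence $f_i$ satisfies (b). Fix $\mu$ so large that every monomial of degree $1,\ldots,e$ has a positive coefficient in each product $(\mu+x_1+\cdots+x_{i-1})G$. Every monomial of degree $d$ that contains one of $x_1,\ldots,x_{i-1}$ also has a positive coefficient in this product. For small $\eta$, all these monomials have negative coefficients in $f_i$. By (b), the only other nonconstant monomial in $f_i$ is $x_i^d$. This proves (a).

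We turn to the zeros. Since
\[
f_{i+1}-f_i=\eta(A_{i+1}-x_iA_1)+x_i(\eta A_1-G),
\]
they are the solutions of
\[
G-\eta A_1=0,\qquad A_{i+1}-x_iA_1=0,\quad i=1,\ldots,k-1.
\]
By the implicit function theorem, for small $\eta$ there are $d^k-1$ positive zeros, which tend to the given solutions of (\ref{limit}) as $\eta\to0$. The polynomial $G$ is strictly increasing in each variable on $\R^k_+$. So no two of the given solutions are comparable in the elementwise order. Incomparability is an open condition, and hence the same is true of the $d^k-1\ge2$ zeros just found. In particular, none of them is the largest nonnegative zero.

By Lemma \ref{lm:assoc} and Theorem \ref{th:LGW}, a largest nonnegative zero exists. It is positive because it dominates the others. This gives $d^k$ positive zeros.
\end{proof}

The two positivity requirements in this lemma can be met by a change of coordinates, provided that the solutions lie in a small cluster.

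\begin{lemma}\label{lm:local}
Let $k\ge2$, $a>0$ and
\begin{equation}\label{h}
h(u)=u^e+a(u^{e-1}+\cdots+u).
\end{equation}
There is $\kappa>0$ with the following property. Let $G$ have degree at most $e$, and let all coefficients of $G-h(x_k)$ be less than $\kappa$ in absolute value. Let $A_1,\ldots,A_k$ have degree at most $d$, and let $A_i$ satisfy (b) for $i<k$. If (\ref{limit}) has at least $d^k-1$ nondegenerate real solutions with $\|x\|_\infty<\kappa$, then there is a full system in $k$ variables.
\end{lemma}
\begin{proof}
Make the substitution
\[
x_i=y_i-\lambda\quad(i<k),\qquad x_k=y_1+\cdots+y_k-k\lambda .
\]
For $\lambda=0$, every monomial in $y$ of degree $1,\ldots,e$ has a positive coefficient in $h(x_k)$. Fix $\lambda>0$ so small that this is still true. The point $x=0$ corresponds to $y=(\lambda,\ldots,\lambda)$. So if $\kappa$ is small, then these monomials have positive coefficients in $G$, and $\|x\|_\infty<\kappa$ implies $y>0$.

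In the new variables, the system has the form (\ref{limit}) with $A_i$ replaced by $A_i+\lambda A_1$ for $i\ge2$. The linear part of the substitution leaves the first $k-1$ variables unchanged, and $[A_1]_d=c_1y_1^d$. Hence (b) still holds for $i<k$, and Lemma \ref{lm:perturb} applies.
\end{proof}

For $k=2$, we choose the curve $G=0$ so that a line meets it in $e$ nearby real points. Then $d+1$ neighbouring parallel lines meet it in $(d+1)e=d^2-1$ points. To obtain (b), we also prescribe the leading form of $G$.

\begin{theorem}\label{th:two}
For every $d\ge3$ there is a full system in two variables.
\end{theorem}
\begin{proof}
Write $(x,u)$ for $(x_1,x_2)$, and take $\kappa$ from Lemma \ref{lm:local} with $a=1$. Factor
\[
u^{d+1}-r^{d+1}=Q(u,r)P(u,r),\qquad Q(u,r)=u^2-2ur\cos\frac{2\pi}{d+1}+r^2 .
\]
Then $P$ is a form of degree $e$ with $P(u,0)=u^e$ and $P(0,r)=-r^e$. Put
\[
G=P(u,\ep x)+(u^{e-1}+\cdots+u)-\ep^e\Big(\prod_{j=1}^e(x-j\ep)-x^e\Big).
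\]
We have $[G]_e=P(u,\ep x)$, and $G\to h(u)$ as $\ep\to0$. Moreover, $G(x,0)$ has the simple roots $\ep,2\ep,\ldots,e\ep$. Fix $\ep>0$ so small that $e\ep<\kappa$ and $G$ meets the requirement of Lemma \ref{lm:local}.

For $\delta>0$, let
\[
U=\prod_{j=0}^d(u-j\delta),\qquad K=U-Q(u,\ep x)G .
\]
Then $[K]_{d+1}=(\ep x)^{d+1}$. Hence
\[
A_1=\ep^{d+1}x^d,\qquad A_2=xA_1-K
\]
have degree at most $d$, and $A_1$ satisfies (b). System (\ref{limit}) is equivalent to $G=U=0$, and the equivalence preserves nondegeneracy. If $\delta$ is small, then each of the $d+1$ lines $u=j\delta$ carries $e$ simple real zeros of $G$, all of norm less than $\kappa$. These are $d^2-1$ nondegenerate solutions, so Lemma \ref{lm:local} applies.
\end{proof}

The following example of order four shows the method with explicit data.

\medskip\noindent
{\bf Example 3.1.} Let $d=3$, $t=x_1-25$ and $u=2x_1+x_2-99$. Put
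\[
G=u^2-t^2+200u+1=3x_1^2+4x_1x_2+x_2^2+54x_1+2x_2-10623,
\]
\[
A_1=x_1^3,\qquad A_2=x_1^4-u(u-1)(u-2)(u-3)+(u^2+t^2)G .
\]
The quartic terms of $A_2$ cancel, and its coefficient of $x_2^3$ is $206$. System (\ref{limit}) has the eight nondegenerate positive solutions
\[
x_1=25\pm\sqrt{j^2+200j+1},\qquad x_2=99+j-2x_1,\qquad j=0,1,2,3.
\]
Since $54\cdot200>10623$, we may take $\mu=200$ in (\ref{fi}). For every sufficiently small $\eta>0$, equation (\ref{assoc}) is then a strong M-tensor equation of order four and dimension three with nine positive solutions.

\section{Extension to All Dimensions}

Full systems in disjoint sets of variables can be put side by side. So Theorem \ref{th:two} covers every even $k$. For $d\ge3$ there is no full system in one variable, by (\ref{n2}). To cover odd $k$, we therefore need one in three variables.

The construction rests on the identity
\begin{equation}\label{count}
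d^3-1=d\cdot de+(d+1)e .
\end{equation}
We apply the idea of Theorem \ref{th:two} in two planes, with $d$ lines in the first and $d+1$ lines in the second. We then split the first plane into $d$ parallel planes. The data in the two planes must agree on their common line, and the next lemma makes this possible. Its polynomials $p_0$ and $p_1$ will give the leading forms of $G$ in the two planes, and $p_2$ will give the restriction of $G$ to the common line.

\begin{lemma}\label{lm:three}
Let $d\ge3$. There are real numbers $c<0$, $R>0$ and $\tau>0$, a nonreal number $\zeta$, and monic real polynomials $p_0,p_1,p_2$ of degree $e$ with the following properties.
\begin{itemize}
\item[(i)] $p_0(s)$ divides $(s-1)^d-\tau^d$, $p_1(s)$ divides $s^{d+1}-(-R)^{d+1}$, and
\[
s^{d+1}-c(s-1)^d=(s-\zeta)(s-\bar\zeta)\,p_2(s).
\]
\item[(ii)] $p_0(1)=p_2(1)\ne0$ and $p_1(0)=p_2(0)\ne0$.
\item[(iii)] The coefficients of $s^{e-1}$ in $p_2-p_0$ and in $p_2-p_1$ are the same number $a>0$.
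\end{itemize}
\end{lemma}
\begin{proof}
Let $l=1$ if $d$ is even and $l=2$ if $d$ is odd. For $0<\alpha<l\pi/(d+1)$, define $\beta>0$ by $(d+1)\alpha+d\beta=l\pi$. Then $\alpha<\pi/2$ and $l\pi/(d+1)<\alpha+\beta<2\pi/3$. Let $\zeta$ be the point in the upper half-plane for which the triangle $0,1,\zeta$ has the angle $\alpha$ at $0$ and the angle $\beta$ at $1$. That is,
\[
\zeta=\frac{\sin\beta}{\sin(\alpha+\beta)}\exp({\rm i}\alpha),\qquad
1-\zeta=\frac{\sin\alpha}{\sin(\alpha+\beta)}\exp(-{\rm i}\beta).
\]
The number $c=\zeta^{d+1}/(\zeta-1)^d$ is real and has the sign $(-1)^{d+l}=-1$. Define $p_2$ by the identity in (i), and define $\tau,R>0$ by
\[
\tau^e=\frac1{|1-\zeta|^{2}},\qquad R^e=\frac{|c|}{|\zeta|^2}=\frac{|\zeta|^{e}}{|1-\zeta|^d}.
\]
Then $p_2(1)=\tau^e$ and $p_2(0)=(-1)^dR^e$. With $\theta=2\pi/(d+1)$, put
\[
p_0(s)=\frac{(s-1)^d-\tau^d}{s-1-\tau},\qquad
p_1(s)=\frac{s^{d+1}-(-R)^{d+1}}{s^2+2Rs\cos\theta+R^2}.
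\]
Properties (i) and (ii) hold for every $\alpha$.

We choose $\alpha$ to obtain (iii). The sums of the roots of $p_0$, $p_1$ and $p_2$ are
\[
\Sigma_0=e-\tau,\qquad \Sigma_1=2R\cos\theta\ge0,\qquad \Sigma_2=c-2\,{\rm Re}\,\zeta<0 .
\]
As $\alpha\to l\pi/(d+1)$, we have $\zeta\to0$, $\tau\to1$ and $R\to0$, so $\Sigma_0-\Sigma_1\to e-1>0$. As $\alpha\to0$, we have $\zeta\to1$ and $\tau\to\infty$, so $\Sigma_0-\Sigma_1\to-\infty$. By continuity, $\Sigma_0=\Sigma_1$ for some $\alpha$. For this value, (iii) holds with $a=\Sigma_1-\Sigma_2$.
\end{proof}

\begin{theorem}\label{th:three}
For every $d\ge3$ there is a full system in three variables.
\end{theorem}
\begin{proof}
Take the data of Lemma \ref{lm:three}. With its number $a$, let $h$ be given by (\ref{h}), and let $\kappa$ be given by Lemma \ref{lm:local} for $k=3$. Write $(x,w,u)$ for $(x_1,x_2,x_3)$, and let $\Omega$ be the open cube $\|(x,w,u)\|_\infty<\kappa$. We will choose three small positive parameters $\ep$, $\delta$ and $\gamma$, in this order. Put
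\[
\sigma=\kappa/2,\qquad t=x/\sigma,\qquad r=\ep w,\qquad u_0=u-r,\qquad u_1=u .
\]
Consider the planes
\[
\Pi_0:\ t=0,\qquad\qquad \Pi_1:\ t=1-r.
\]
We use $(r,u)$ as coordinates in both planes. In each of them, the common line is $r=1$.

\medskip\noindent
{\bf Step 1. The polynomial $G$.} Define
\[
P_i(u,r)=r^ep_i(u/r)\quad(i=0,1),\qquad \nu_0=p_0(1),\qquad \nu_1=p_1(0),
\]
\[
H(s)=h(s)-s^e,\qquad D_0(s)=p_2(s+1)-p_0(s+1),\qquad D_1(s)=p_2(s)-p_1(s).
\]
By Lemma \ref{lm:three}, we have $\nu_i\ne0$, $D_i(0)=0$ and $\deg(D_i-H)\le e-2$. Let
\[
q(r)=\prod_{j=1}^e(r-r_j),\qquad r_j=1-\exp\big(\ep^2(2j-d)\big).
\]
The numbers $r_j$ are distinct, different from $1$, and of size $O(\ep^2)$. Since $\sum_{j=1}^e(2j-d)=0$, we have $q(1)=1$. For $i=0,1$, put
\[
G_i(r,u)=P_i(u,r)+(1-r)H(u_i)+rD_i(u_i)+\nu_i\big(q(r)-r^e\big).
\]
These polynomials have degree $e$, and direct substitution gives
\begin{equation}\label{Gi}
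[G_i]_e=P_i,\quad G_i|_{r=1}=p_2(u),\quad G_i|_{u_i=0}=\nu_iq(r),\quad G_i|_{r=0}=h(u)+\nu_iq(0).
\end{equation}
By the second identity,
\[
G=G_0+t\,\frac{G_1-G_0}{1-r}
\]
is a polynomial of degree $e$. Its restriction to $\Pi_i$ is $G_i$.

As a polynomial in $(t,r,u)$, $G$ has bounded coefficients as $\ep\to0$, and
\[
G|_{r=0}=h(u)+\big((1-t)\nu_0+t\nu_1\big)q(0).
\]
Since $r=\ep w$ and $q(0)\to0$, it follows that $G\to h(u)$ as a polynomial in $(x,w,u)$. By the third identity in (\ref{Gi}), $G$ has $e$ simple zeros on the line $u_i=0$ of $\Pi_i$. In the coordinates $(x,w,u)$, they are
\begin{equation}\label{points}
(0,\ r_j/\ep,\ r_j)\in\Pi_0,\qquad (\sigma(1-r_j),\ r_j/\ep,\ 0)\in\Pi_1,\qquad j=1,\ldots,e .
\end{equation}
None of them lies on the common line. Fix $\ep$ so small that these points lie in $\Omega$ and all coefficients of $G-h(u)$ are less than $\kappa$ in absolute value.

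\medskip\noindent
{\bf Step 2. Splitting the two lines.} Put
\[
U_0=c\prod_{j=1}^d(u_0-j\delta),\qquad U_1=\prod_{j=0}^d(u_1-j\delta).
\]
On the line $r=1$, the difference $U_1-U_0$ is a monic polynomial in $u$ that tends to $u^{d+1}-c(u-1)^d$ as $\delta\to0$. For small $\delta$ it has a pair of conjugate roots, which tend to $\zeta$ and $\bar\zeta$. Removing this pair leaves a monic real factor $\tilde p_2$ of degree $e$, and $\tilde p_2\to p_2$.

Add $\tilde p_2(u)-p_2(u)$ to each of $G_0$, $G_1$ and $G$, and keep the same notation. We still have $[G_i]_e=P_i$ and $G|_{\Pi_i}=G_i$, while now $G_i|_{r=1}=\tilde p_2(u)$. Simple real roots persist under small real perturbations. So we can fix $\delta$ such that the bound on $G-h(u)$ still holds and each of the lines making up $U_i=0$ carries $e$ simple real zeros of $G_i$, close to the points (\ref{points}). Thus the system
\begin{equation}\label{plane}
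G_i=U_i=0
\end{equation}
in the plane $\Pi_i$ has $de$ nondegenerate real solutions for $i=0$ and $(d+1)e$ for $i=1$. With $\delta$ small enough, all of them lie in $\Omega$ and off the common line.

\medskip\noindent
{\bf Step 3. Joining the two planes.} By Lemma \ref{lm:three}(i), there are forms $Q_0$ and $Q_1$ in $(u,r)$, of degrees $1$ and $2$, such that
\[
Q_0P_0=u_0^d-(\tau r)^d,\qquad Q_1P_1=u_1^{d+1}-(-Rr)^{d+1}.
\]
Put $K_0=U_0-cQ_0G_0$ and $K_1=U_1-Q_1G_1$. These polynomials have degrees $d$ and $d+1$, and
\begin{equation}\label{top}
[K_0]_d=c(\tau r)^d,\qquad [K_1]_{d+1}=(-Rr)^{d+1}.
\end{equation}
On $r=1$, the difference $K_1-K_0$ has degree at most $d$ in $u$ and is divisible by $\tilde p_2$. So it equals $L(u)\tilde p_2(u)$ with $\deg L\le1$. Replace $K_1$ by $K_1-L(u)G_1$. This preserves (\ref{top}), and now $K_1=K_0$ on $r=1$. Define
\[
K=K_0+(Rt)^{d+1}+t\,\frac{K_1-K_0-R^{d+1}(1-r)^{d+1}}{1-r}.
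\]
The numerator vanishes on $r=1$ and has degree at most $d$, by (\ref{top}). Hence the last term is a polynomial of degree at most $d$. It follows that
\[
[K]_{d+1}=(R/\sigma)^{d+1}x^{d+1},\qquad K|_{\Pi_i}=K_i .
\]
Since $K_i-U_i$ is a multiple of $G_i$, the solutions of (\ref{plane}) found above are nondegenerate solutions of $G=K=0$ in the plane $\Pi_i$.

\medskip\noindent
{\bf Step 4. Splitting the first plane.} Put
\[
A_1=\Big(\frac R\sigma\Big)^{d+1}\prod_{j=1}^d(x-j\gamma),\qquad A_2=xA_1-K,\qquad A_3=\frac1\ep\Big(A_1-\frac{A_2}\sigma\Big).
\]
These polynomials have degree at most $d$, and $A_1$ satisfies (b). So does $A_2$, because $A_2|_{x=0}=-K_0$ has the leading form $-c(\tau\ep)^dw^d$ and $c<0$. Moreover,
\[
xA_1-A_2=K,\qquad \ep(wA_1-A_3)=(t+r-1)A_1-K/\sigma .
\]
Hence an invertible linear combination of the equations turns (\ref{limit}) into
\begin{equation}\label{final}
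G=0,\qquad K=0,\qquad (t+r-1)\prod_{j=1}^d(x-j\gamma)=0 .
\end{equation}
The last equation describes the union of $\Pi_1$ and the $d$ planes $x=j\gamma$.

Let $\gamma$ be small. By the implicit function theorem, each plane $x=j\gamma$ contains $de$ nondegenerate solutions of $G=K=0$, close to those in $\Pi_0$. They lie in $\Omega$ and off $\Pi_1$. The $(d+1)e$ solutions in $\Pi_1$ have $x\ne0$, so they lie on none of the planes $x=j\gamma$. Thus exactly one linear factor of the last equation vanishes at each of these points, and all of them are nondegenerate solutions of (\ref{final}). By (\ref{count}), their number is $d^3-1$. Lemma \ref{lm:local} now gives a full system.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $m\ge3$. Then $N(m,2)=2$, and
\[
N(m,n)=(m-1)^{n-1}\qquad\mbox{for all } n\ge3 .
\]
Moreover, for every $n\ge3$ and $\ep>0$, there are a vector $b$ and a strong M-tensor ${\cal M}={\cal I}-{\cal B}$, with all elements of ${\cal B}$ in $(0,\ep)$, such that (\ref{eq}) has $(m-1)^{n-1}$ nondegenerate positive solutions. The pairs $({\cal B},b)$ with these properties form an open set.
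\end{theorem}
\begin{proof}
The case $n=2$ is (\ref{n2}), and the upper bound is Theorem \ref{th:upper}. Let $n\ge3$ and $k=n-1$. If $d=2$, then the polynomials $f_i=x_i^2-3x_i+2$ form a full system. If $d\ge3$, write $k$ as a sum of twos and threes. Divide the variables into consecutive blocks of these sizes, and take a full system in each block, by Theorems \ref{th:two} and \ref{th:three}. Their union is admissible and has $d^k$ positive zeros.

By Lemma \ref{lm:assoc}, we obtain a strong M-tensor equation with $d^{n-1}$ positive solutions and with tensor ${\cal I}-{\cal B}$, where the elements of ${\cal B}$ lie in $[0,\ep)$. The solutions are nondegenerate by Theorem \ref{th:upper}. Nondegenerate positive solutions persist under small changes of $({\cal B},b)$, and so does the inequality $T(v)>0$ of Theorem \ref{th:DQW}. This allows us to make all elements of ${\cal B}$ positive, and it also proves the last assertion.
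\end{proof}

\section{Conclusion}

We determined the maximum number of nonnegative solutions of a strong M-tensor equation for every order $m\ge3$ and every dimension. If the right side has at most one negative element, the maximum is $2^{n-1}$. For general right sides and $n\ge3$, it is the B\'ezout bound $(m-1)^{n-1}$, even among tensors arbitrarily close to the identity tensor. In dimension three, for instance, a second negative element of $b$ raises the maximum from $4$ to $(m-1)^2$. Our construction does not produce symmetric tensors, and its right sides have $n-1$ negative elements. We do not know the maximum for symmetric strong M-tensors, nor the maximum for $m\ge4$ when the number of negative elements of $b$ is prescribed between $2$ and $n-2$.

\begin{thebibliography}{99}

\bibitem{BHLZ} X. Bai, H. He, C. Ling and G. Zhou, A nonnegativity preserving algorithm for multilinear systems with nonsingular M-tensors, arXiv:1811.09917, 2018.

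\bibitem{BSS} F. Bihan, F. Santos and P.-J. Spaenlehauer, A polyhedral method for sparse systems with many positive solutions, arXiv:1804.05683, 2018.

\bibitem{BS} F. Bihan and P.-J. Spaenlehauer, Sparse polynomial systems with many positive solutions from bipartite simplicial complexes, arXiv:1510.05622, 2015.

\bibitem{CS} D. Cartwright and B. Sturmfels, The number of eigenvalues of a tensor, Linear Algebra Appl., 438 (2013), 942--952.

\bibitem{DQW} W. Ding, L. Qi and Y. Wei, M-tensors and nonsingular M-tensors, Linear Algebra Appl., 439 (2013), 3264--3278.

\bibitem{DW} W. Ding and Y. Wei, Solving multi-linear systems with M-tensors, J. Sci. Comput., 68 (2016), 689--715.

\bibitem{GLQX} M. S. Gowda, Z. Luo, L. Qi and N. Xiu, Z-tensors and complementarity problems, arXiv:1510.07933, 2015.

\bibitem{Guo} C.-H. Guo, Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector, arXiv:2210.15171, 2022.

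\bibitem{LGW} D.-H. Li, H.-B. Guan and X.-Z. Wang, Finding a nonnegative solution to an M-tensor equation, arXiv:1811.11343, 2018.

\bibitem{LGX} D.-H. Li, H.-B. Guan and J.-F. Xu, Inexact Newton method for M-tensor equations, arXiv:2007.13324, 2020.

\end{thebibliography}

\end{document}
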